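# On Linearly Convergent Exact Sparse Regression over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents in a network who seek the best $k$-sparse ridge regressor for their combined data. Anh-Nguyen and Uribe proposed a dual ascent method and stated that it converges whenever the solution is unique. We show that this statement fails already for two agents, and we prove a stronger one for a new dual method with quadratic multipliers. In each round, an agent sends only two $k$-sparse regressors. For every data set and every connected graph, with no uniqueness or design assumption, all agents converge linearly to the same global minimizer. If the optimal support is unique, it is identified within an explicit number of rounds. This number depends on the graph, the heterogeneity of the data and the gap to the second-best support, but not otherwise on the dimension. We also prove lower bounds. For $k\ge2$, our number of multipliers is within two of the least possible for a separable dual with zero gap. For two agents in high dimension, the communication needed to reach a given objective accuracy is optimal up to a constant among deterministic protocols.

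## I. Introduction

Limiting the number of nonzero coefficients makes a linear model easier to interpret, and integer programming can now impose this limit exactly on large data sets [2]. Much less is known when the observations belong to separate agents who communicate only with their neighbors.

Suppose that agent $i\in[N]$ holds $X^i\in\mathbb R^{n_i\times p}$ and $Y^i\in\mathbb R^{n_i}$. For $\gamma>0$ and $1\le k<p$, the agents wish to solve

$$
\min_{\|w\|_0\le k}\ \frac12\sum_{i=1}^N\|Y^i-X^iw\|^2+\frac1\gamma\|w\|^2. \tag{1}
$$

They could pool their Gram matrices, but this sends order $p^2$ numbers per link and hands over the local objectives. Anh-Nguyen and Uribe [1] instead attach linear multipliers to the consensus constraints, so that agents exchange regressors and multipliers. Their main result [1, Theorem 3] asserts convergence, without a rate, when the solution is unique. They leave the rate and inexact local solves as open questions.

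Most work on distributed sparse regression treats the Lasso [3]–[5], or analyzes thresholding methods under conditions on the data [6], [7]. It does not solve (1) for arbitrary data. Among exact methods, the outer approximation scheme of Olama et al. [8] relies on a master integer program that collects cuts from the agents.

The closest results concern nonlinear multipliers. Cifuentes, Dey and Xu [9] close the duality gap for shared binary variables, with possibly exponentially many multipliers. Zhang and Jiang [10] allow general functions as multipliers and obtain strong duality by equalizing the local objectives. Lemma 2 below is that argument for quadratics. Abernethy, Lahaie and Telgarsky [11] analyze subgradient auctions with polynomial prices through online learning, and we adopt this viewpoint. However, a zero gap and converging dual values do not by themselves make the agents' regressors converge.

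Our contributions are as follows.

1. We disprove [1, Theorem 3]. No choice of step sizes repairs it (Proposition 1).
2. We give a decentralized method that reaches the conclusion of that theorem without its uniqueness hypothesis, at a linear rate, with messages of $O(k)$ numbers (Theorem 6). Under uniqueness, the total suboptimality of its trial regressors over all time is explicitly bounded. Local problems may be solved inexactly (Proposition 7).
3. For $k\ge2$, we determine to within one the number of multipliers needed to close the gap, even when discontinuous features are allowed (Theorem 9). We also prove communication lower bounds (Theorem 10).

The method uses standard components: dual averaging with adaptive steps [12], [13], and accelerated dual ascent for convex problems [14], [15]. Deriving constant regret from a second-order bound and a gap is also a known technique [16]. Lemma 4 supplies the inequality that makes it apply to (1).

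Section II presents the algorithm and the main theorem. Section III treats the local problem, Section IV proves the lower bounds, and Section V concludes.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_S$ is the indicator vector of $S$. Norms and inner products are Euclidean for vectors and Frobenius for matrices. The communication graph is undirected and connected, with $N\ge2$ nodes and an edge set $E$ of size $m$. The neighbors of $i$ form the set $N(i)$. The Laplacian $L$ has smallest positive eigenvalue $\lambda_2$ and largest eigenvalue $\lambda_N$.

## II. Algorithms and Results

Put $\mu_0=2/(\gamma N)$ and

$$
f_i(w)=\tfrac12\|Y^i-X^iw\|^2+\tfrac{\mu_0}2\|w\|^2=\tfrac12w^TA_iw-b_i^Tw+f_i(0).
$$

Let $f=\frac1N\sum_if_i$, with Hessian $A$. The objective of (1) is $Nf$.

A *support* is a $k$-element subset of $[p]$. Let $c(S)$ be the minimum of $f$ over vectors that vanish outside $S$, and let $f^*=\min_Sc(S)$. A support is *optimal* if $c(S)=f^*$. Define

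$$
\Delta=\min\{c(S)-f^*: S\text{ is not optimal}\}\in(0,\infty].
$$

The hypothesis of [1, Theorem 3] implies that the optimal support is unique.

In [1, Algorithm 1], agent $i$ minimizes $f_i(w)+\langle D^i,w\rangle$ over $k$-sparse vectors. The vectors $D^i$ are obtained by applying $L$ to the multipliers, so they sum to zero. We first show that such a method can fail.

**Proposition 1.** Let $N=p=2$, $k=\gamma=1$, and

$$X^1=(0,3),\quad Y^1=3,\qquad X^2=(3,0),\quad Y^2=4.$$

Then (1) has the unique solution $(12/11,0)$. Whenever $D^1+D^2=0$, any solutions $w^1,w^2$ of the two local problems satisfy $\|w^1-w^2\|>1/2$.

*Proof.* Here $A_1=\operatorname{diag}(1,10)$, $A_2=\operatorname{diag}(10,1)$ and $b_1+b_2=(12,9)$. This gives the solution of (1).

Put $x^i=b_i-D^i$, so that $x^1+x^2=(12,9)$. Agent $i$ selects a coordinate $j$ maximizing $(x^i_j)^2/(A_i)_{jj}$ and sets $w^i_j=x^i_j/(A_i)_{jj}$. Hence $|x^i_j|\le10\|w^i\|$, and the other coordinate of $x^i$ has absolute value at most $\sqrt{10}\|w^i\|$.

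If the agents select different coordinates, then

$$12\le10(\|w^1\|+\|w^2\|)\le10\sqrt2\,\|w^1-w^2\|.$$

If they select the same coordinate, label their coefficients $s,s'$ so that $s+10s'\in\{9,12\}$. Then $|s|+|s'|\le24/11+|s-s'|$. The other coordinate gives $9\le\sqrt{10}(|s|+|s'|)$. Thus $|s-s'|\ge9/\sqrt{10}-24/11>1/2$. ∎

The dual function of this example attains its maximum. With a zero gap, the solution of (1) would solve both local problems there, so the gap is positive, contrary to [1, Lemma 1]. The proof of that lemma assumes that a dual maximizer remains a maximizer after the supports are frozen, which need not be true.

We therefore dualize agreement of the products $w_jw_l$ as well. Let $R>0$ bound the norm of every solution of (1). By comparison with $w=0$, any $R$ with $R^2\ge\frac\gamma2\sum_i\|Y^i\|^2$ will do. Define

$$
\mathcal D=\{(S,u):|S|=k,\ \operatorname{supp}u\subseteq S,\ \|u\|\le R\},\qquad
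Z(u)=\begin{pmatrix}1\\u/R\end{pmatrix}\begin{pmatrix}1\\u/R\end{pmatrix}^{T}.
$$

On $\mathcal D$, the matrix $Z(u)$ is positive semidefinite with trace at most $2$. Any two matrices with these properties satisfy

$$\|Z-Z'\|^2\le\|Z\|^2+\|Z'\|^2\le8. \tag{2}$$

A *flow* $\Lambda$ assigns symmetric matrices $\Lambda_{ij}=-\Lambda_{ji}$ to each edge. It modifies the local objectives to

$$f_i^\Lambda(u)=f_i(u)+\sum_{j\in N(i)}\langle\Lambda_{ij},Z(u)\rangle,$$

and leaves their sum unchanged.

**Lemma 2.** There is a flow for which every $f_i^\Lambda-f$ is constant. Consequently $\max_\Lambda\sum_i\min_{\mathcal D}f_i^\Lambda=Nf^*$.

*Proof.* We have $f_i(u)-f_i(0)=\langle M_i,Z(u)\rangle$, where

$$M_i=\frac12\begin{pmatrix}0&-Rb_i^T\\-Rb_i&R^2A_i\end{pmatrix}.$$

Let $\bar M$ be the average of the $M_i$, and fix a spanning tree. For a tree edge $\{i,j\}$, let $\Lambda_{ij}$ be the sum of $\bar M-M_l$ over the nodes $l$ on $i$'s side of that edge. Put zero on the other edges. Then $\sum_j\Lambda_{ij}=\bar M-M_i$, as required. This flow has dual value $Nf^*$, which is maximal by weak duality. ∎

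To choose among optimal supports, we use the priority

$$\pi(S)=\sum_{j\in S}2^{-j}\in[0,1].$$

Priorities of distinct supports differ by at least $\sigma=2^{-p}$. Let $\hat S$ be the optimal support with the least value of $\pi$. Let $\hat w$ minimize $f$ on $\hat S$, so that $\hat w$ solves (1).

We call $H>0$ *admissible* if some flow $\Lambda^*$ satisfies $\|\Lambda^*_{ij}\|\le H$ on all edges and

$$
f_i^{\Lambda^*}(u)-f_i^{\Lambda^*}(\hat w)\ge\tfrac12\big(f(u)-f^*\big)\qquad\text{for all }i\text{ and all }(S,u)\in\mathcal D. \tag{3}
$$

This number measures how much the agents' data differ. The flow in Lemma 2 shows that every positive $H\ge\frac12\sum_i\|M_i-\bar M\|$ is admissible.

Finally, choose $0<\mu\le\ell$ such that $\mu\|v\|^2\le v^TA_iv\le\ell\|v\|^2$ for all $i$ and all $k$-sparse $v$. The choice $\mu=\mu_0$ is always valid. Put

$$\kappa=\frac{\ell\lambda_N}{\mu\lambda_2}.$$

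For $n$ a power of two, *epoch* $n$ consists of rounds $n,\dots,2n-1$. In this epoch, let the numbers $1/\beta_t$ be the $n$ roots of the degree-$n$ Chebyshev polynomial shifted to $[\lambda_2/\ell,\lambda_N/\mu]$.

Each agent maintains two regressors. The *probe* $u_i$ searches for the support. The regressor $v_i$ fits the coefficients on the support that this agent has probed most often.

---

**Algorithm 1: Sparse regression with quadratic multipliers**

Fix $a>0$ and a nonincreasing sequence $\delta_t\to0$. Set $G^1_{ij}=0$ and $Q^1_{ij}=0$. In round $t=1,2,\dots$, each agent $i$ does the following.

1. Set $\Lambda^t_{ij}=aG^t_{ij}/\sqrt{8+Q^t_{ij}}$ for $j\in N(i)$, and compute
$$(S_i^t,u_i^t)\in\arg\min_{(S,u)\in\mathcal D}\ f_i^{\Lambda^t}(u)+\delta_t\pi(S).$$
2. If an epoch begins, let $V_i$ be a most frequent support among $S_i^1,\dots,S_i^t$, and set $d_i=0$.
3. Let $v_i$ minimize $f_i(v)+\langle d_i,v\rangle$ subject to $\operatorname{supp}v\subseteq V_i$.
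4. Send $u_i^t$ and $v_i$ to all neighbors.
5. With $Z_i^t=Z(u_i^t)$, update
$$G^{t+1}_{ij}=G^t_{ij}+Z_i^t-Z_j^t,\qquad Q^{t+1}_{ij}=Q^t_{ij}+\|Z_i^t-Z_j^t\|^2,$$
$$d_i\leftarrow d_i+\beta_t\sum_{j\in N(i)}(v_i-v_j).$$
6. If an epoch ends, repeat Step 3 with the updated $d_i$ and output the result as $w_i^t$. Otherwise set $w_i^t=w_i^{t-1}$.

---

No matrix is transmitted, because both ends of an edge can compute its multiplier from the probes. The agents need not know $H$ or $\Delta$. For admissible $H$, write

$$
h=a+\frac{H^2}{2a},\qquad r_i^t=\tfrac12\big(f(u_i^t)-f^*\big)+\delta_t\big(\pi(S_i^t)-\pi(\hat S)\big).
$$

**Lemma 3.** For every $T\ge1$,

$$\sum_{t\le T}\sum_ir_i^t\le h\sum_{\{i,j\}\in E}\sqrt{8+Q^T_{ij}}\le mh\sqrt{8T}.$$

*Proof.* Compare the probe with $(\hat S,\hat w)$ in Step 1 and use (3). This gives

$$
r_i^t\le\sum_{j\in N(i)}\langle\Lambda^*_{ij}-\Lambda^t_{ij},\,Z_i^t-Z(\hat w)\rangle. \tag{4}
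$$

By antisymmetry,

$$\sum_ir_i^t\le\sum_{\{i,j\}\in E}\langle\Lambda^*_{ij}-\Lambda^t_{ij},\,Z_i^t-Z_j^t\rangle.$$

Fix an edge and drop its indices. Put $g^t=Z_i^t-Z_j^t$ and $\alpha_t=a/\sqrt{8+Q^t}$. We have

$$2\langle G^t,g^t\rangle=\|G^{t+1}\|^2-\|G^t\|^2-\|g^t\|^2.$$

Since $\alpha_t$ is nonincreasing, summation by parts yields

$$
\begin{aligned}
\sum_{t\le T}\langle\Lambda^*-\Lambda^t,g^t\rangle
&\le H\|G^{T+1}\|-\frac{\alpha_T}2\|G^{T+1}\|^2+\frac12\sum_{t\le T}\alpha_t\|g^t\|^2\\
&\le\frac{H^2}{2\alpha_T}+\frac12\sum_{t\le T}\alpha_t\|g^t\|^2.
\end{aligned}
$$

By (2), $Q^{t+1}\le8+Q^t$, so $\alpha_t\|g^t\|^2\le2a(\sqrt{Q^{t+1}}-\sqrt{Q^t})$. The right side above is therefore at most $h\sqrt{8+Q^T}$. Sum over the edges and use $Q^T\le8(T-1)$. ∎

The next lemma shows that the gap between supports also controls the curvature within the optimal support. This keeps condition numbers out of the identification time.

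**Lemma 4.** If the optimal support is unique, then every $(S,u)\in\mathcal D$ satisfies

$$\|Z(u)-Z(\hat w)\|^2\le\frac8\Delta\big(f(u)-f^*\big).$$

*Proof.* If $S\ne\hat S$, then $f(u)-f^*\ge\Delta$, and (2) applies.

Let $\hat A$ be the principal submatrix of $A$ on $\hat S$. For vectors $v$ supported in $\hat S$,

$$f(v)-f^*=\tfrac12(v-\hat w)^T\hat A(v-\hat w).$$

For $j\in\hat S$, the minimum of this expression subject to $v_j=0$ is $\hat w_j^2/(2(\hat A^{-1})_{jj})$. Since $k<p$, the minimizer is also supported in a support other than $\hat S$. This minimum is thus at least $\Delta$. Summing over $j$ gives

$$2\Delta\operatorname{tr}\hat A^{-1}\le\|\hat w\|^2\le R^2,$$

and hence $\hat A\succeq(2\Delta/R^2)I$.

For $S=\hat S$ we conclude that $f(u)-f^*\ge\Delta\|u-\hat w\|^2/R^2$. Also, $\|zz^T-yy^T\|\le(\|z\|+\|y\|)\|z-y\|$ implies $\|Z(u)-Z(\hat w)\|^2\le8\|u-\hat w\|^2/R^2$. The claim follows. ∎

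Put $C=\frac2\mu\big(\sum_i\|\nabla_{\hat S}f_i(\hat w)\|^2\big)^{1/2}$, where $\nabla_{\hat S}$ is the gradient in the coordinates of $\hat S$.

**Lemma 5.** If $V_i=\hat S$ for all $i$ in epoch $n$, then

$$\Big(\sum_i\|w_i^{2n-1}-\hat w\|^2\Big)^{1/2}\le Ce^{-2n/\sqrt\kappa}.$$

*Proof.* Restrict all vectors to $\hat S$ and stack them over the agents. Let $W$ be block diagonal with blocks $((A_i)_{\hat S\hat S})^{-1}$. Put $\mathbf L=L\otimes I_k$ and $K=W^{1/2}\mathbf LW^{1/2}$. The nonzero eigenvalues of $K$ are those of $\mathbf L^{1/2}W\mathbf L^{1/2}$, so they lie in $[\lambda_2/\ell,\lambda_N/\mu]$.

The vectors $d_i^*=-\nabla_{\hat S}f_i(\hat w)$ sum to zero, so $d^*$ lies in the range of $\mathbf L$. Let $x=W^{1/2}(d^*-d)$. Initially $x=W^{1/2}d^*$, which lies in the range of $K$. Step 3 gives $(v_i-\hat w)_i=W^{1/2}x$, and Step 5 replaces $x$ by $(I-\beta_tK)x$.

On $[\lambda_2/\ell,\lambda_N/\mu]$, the classical Chebyshev estimate is

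$$\Big|\prod_{t=n}^{2n-1}(1-\beta_ts)\Big|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^n\le2e^{-2n/\sqrt\kappa}.$$

The lemma follows from $W\preceq I/\mu$. ∎

We can now state the main result. Define

$$\mathcal R_T=\sum_{t\le T}\sum_i\big(f(u_i^t)-f^*\big),\qquad P=\sum_{t:\ \delta_t>\Delta/4}\delta_t<\infty.$$

**Theorem 6.** Run Algorithm 1 on any data set and any connected graph, with any $a>0$. Let $H$ be admissible.

**(a)** If $\sqrt t\,\delta_t\to\infty$, there is a finite $T_0$ such that

$$
\Big(\sum_i\|w_i^t-\hat w\|^2\Big)^{1/2}\le C\exp\Big(-\frac t{2\sqrt\kappa}\Big)\qquad\text{for all }t\ge T_0. \tag{5}
$$

**(b)** For every $T$, we have $\mathcal R_T\le4NP+12mh\sqrt T$.

**(c)** Suppose the optimal support is unique. Then, for every $T$,

$$\mathcal R_T\le B:=8NP+23mh+\frac{128\,m\lambda_Nh^2}\Delta.$$

In particular, the probes $u_i^t$ converge to $\hat w$, and at most $B/\Delta$ pairs $(i,t)$ have $S_i^t\ne\hat S$. Moreover, (5) holds with $T_0=8B/\Delta$.

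Parts (b) and (c) allow $\delta_t\equiv0$, in which case $P=0$.

*Proof.* Let $t_1$ be the number of rounds with $\delta_t>\Delta/4$. For $t\le t_1$ we have $r_i^t+\delta_t\ge\frac12(f(u_i^t)-f^*)$. For $t>t_1$ we claim that

$$
r_i^t\ge\tfrac14\big(f(u_i^t)-f^*\big),\qquad\text{and}\qquad r_i^t\ge\sigma\delta_t\ \text{ if }S_i^t\ne\hat S. \tag{6}
$$

If $S_i^t$ is optimal, both inequalities follow from the choice of $\hat S$. Otherwise $f(u_i^t)-f^*\ge\Delta\ge4\delta_t$, and both follow from $\pi(S_i^t)-\pi(\hat S)\ge-1$. Lemma 3 now gives

$$
\mathcal R_T\le4NP+4h\sum_{\{i,j\}\in E}\sqrt{8+Q^T_{ij}}. \tag{7}
$$

Since $4\sqrt8<12$, this proves (b).

For (a), Lemma 3 and (6) bound the number of pairs $(i,t)$ with $t\le n$ and $S_i^t\ne\hat S$ by

$$
Nt_1+\frac{mh\sqrt{8n}+NP}{\sigma\delta_n}. \tag{8}
$$

This is $o(n)$, so it is less than $n/2$ for all $n$ exceeding some $n_0$. In every epoch $n>n_0$, each agent therefore sets $V_i=\hat S$. The output at time $t$ comes from an epoch $n>t/4$. Lemma 5 gives (5) with $T_0=4n_0$.

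For (c), Lemma 4 implies

$$\sum_{\{i,j\}\in E}Q^T_{ij}\le\lambda_N\sum_{t<T}\sum_i\|Z_i^t-Z(\hat w)\|^2\le\frac{8\lambda_N}\Delta\mathcal R_T.$$

Apply the Cauchy–Schwarz inequality in (7), and then $\sqrt{xy}\le(x+y)/2$:

$$
\begin{aligned}
\mathcal R_T&\le4NP+4h\sqrt{8m^2+8m\lambda_N\mathcal R_T/\Delta}\\
&\le4NP+4\sqrt8\,mh+\tfrac12\mathcal R_T+64m\lambda_Nh^2/\Delta.
\end{aligned}
$$

Hence $\mathcal R_T\le B$. It follows that $f(u_i^t)\to f^*$, and then $u_i^t\to\hat w$ by Lemma 4. Each probe with a wrong support contributes at least $\Delta$ to $\mathcal R_T$, so there are at most $B/\Delta$ of them. The argument for (a) therefore applies with $n_0=2B/\Delta$. ∎

Suppose the optimal support is unique, and take $\delta_t\equiv0$ and $a$ of order $H$. Then all outputs stay within distance $\epsilon<C$ of $\hat w$ after

$$O\Big(1+\frac{m\lambda_NH^2}{\Delta^2}+\frac{mH}\Delta+\sqrt\kappa\,\log\frac C\epsilon\Big)$$

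rounds. The last term has the order of the accelerated dual method [14] for the convex problem in which $\hat S$ is known in advance. The cost of finding the support is additive and independent of $\epsilon$.

**Remark 1.** The number $H$ can grow with $p$, but it need not reflect the distance between the Gram matrices. Suppose that $v^TA_iv\ge\frac34v^TAv$ for all $2k$-sparse $v$, and that $f(u)-f^*\ge\frac14(u-\hat w)^TA(u-\hat w)$ on $\mathcal D$. Take a tree flow that adds only the linear function $\langle\nabla f(\hat w)-\nabla f_i(\hat w),\cdot\rangle$ to $f_i$. The left side of (3) becomes

$$f(u)-f^*+\tfrac12(u-\hat w)^T(A_i-A)(u-\hat w),$$

so (3) holds. Thus every positive $H\ge R\sum_i\|\nabla f_i(\hat w)-\nabla f(\hat w)\|$ is admissible.

**Remark 2.** With several optimal supports and $\delta_t=t^{-1/4}$, the count (8) gives

$$T_0=O\big(1+(mh/\sigma)^4+(N/\sigma)^{4/3}\Delta^{-4}\big).$$

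For $\sigma=2^{-p}$ this is exponential in $p$, but shared randomness makes it polynomial. Draw $\omega_1,\dots,\omega_p$ independently and uniformly from $[q]$, and use $\pi(S)=\sum_{j\in S}\omega_j/(kq)$. By the isolating lemma [17], any fixed nonempty family of subsets of $[p]$ has a unique lightest member with probability at least $1-p/q$. On this event for the family of optimal supports, the proof applies with $\sigma=1/(kq)$.

## III. The Local Integer Programming Problem

Step 3 is a $k\times k$ linear system. Step 1 is a cardinality-constrained quadratic program, which reduces on each support to a $k$-dimensional trust-region problem. As in [1], it is NP-hard in general. It does not have to be solved exactly.

**Proposition 7.** Suppose that each probe in round $t$ belongs to $\mathcal D$ and solves Step 1 to additive error $e_t$. Then the bounds on $\mathcal R_T$ in Theorem 6 hold with $P+\sum_{t\le T}e_t$ in place of $P$. Part (a) holds if $\sum_{t\le T}e_t=O(\sqrt T)$. If the errors are summable, all of part (c) holds with $P+\sum_te_t$ in place of $P$.

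*Proof.* The right side of (4) increases by $e_t$. The bounds of Lemma 3 therefore increase by $N\sum_{t\le T}e_t$, which has the stated effect on $P$ in (7) and (8). If this sum is $O(\sqrt T)$, then (8) is still $o(n)$. ∎

The Hessian in Step 1 may be indefinite. We can restore convexity by sending one more vector in $\mathbb R^p$, which is the size of the multiplier sent in [1].

Let $g=f_i^{\Lambda^t}$ have Hessian $A'$, and put $\nu=\max\{0,\mu_0-\lambda_{\min}(A')\}$. If $\nu>0$, let $\xi$ be a unit eigenvector for $\lambda_{\min}(A')$. Otherwise let $\xi=0$. The agent takes as its probe a solution $(S,u)$ of

$$\min_{(S,u)\in\mathcal D}\ g(u)+\tfrac\nu2\|u\|^2+\delta_t\pi(S). \tag{9}$$

The Hessian is now at least $\mu_0I$. Thus (9) is a sparse ridge regression with linear terms and a norm bound, to which convex integer programming applies. The agent also sends $\xi$, and Step 5 uses

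$$Z_i^t=Z(u)+\Big(1-\frac{\|u\|^2}{R^2}\Big)\begin{pmatrix}0\\\xi\end{pmatrix}\begin{pmatrix}0\\\xi\end{pmatrix}^T.$$

**Proposition 8.** Parts (a) and (b) of Theorem 6 hold for this variant, with $H$ any positive bound on the edge norms of the flow in Lemma 2.

*Proof.* The matrix $Z_i^t$ is positive semidefinite with trace at most $2$, so (2) holds. It remains to verify (4), with $\Lambda^*$ the flow in Lemma 2. The right side of (4) equals

$$f(u)-f^*-\big(g(u)-g(\hat w)\big)+\tfrac12(R^2-\|u\|^2)\,\xi^T(A-A')\xi.$$

Since $A\succeq\mu_0I$, we have $\xi^T(A-A')\xi\ge\nu$. Comparison with $(\hat S,\hat w)$ in (9) shows that this expression is at least

$$f(u)-f^*+\delta_t\big(\pi(S)-\pi(\hat S)\big)+\tfrac\nu2(R^2-\|\hat w\|^2)\ge r_i^t.\qquad∎$$

## IV. Lower Bounds

The matrix $Z(u)$ has $p(p+3)/2$ distinct nonconstant entries, whereas [1] uses $p$ multipliers per agent. We first show that this increase is necessary. Bounds of a similar kind on the dimension of prices are known for allocation problems [18].

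Let $\Psi:\mathcal D\to\mathbb R^J$ be any map that is fixed independently of the data. It may be discontinuous and may depend on the support. Dualizing agreement of $\Psi$ between neighbors gives the value

$$\sup_{y_1+\dots+y_N=0}\ \sum_i\inf_{(S,u)\in\mathcal D}\big(f_i(u)+\langle y_i,\Psi(S,u)\rangle\big).$$

Call $\Psi$ *exact* if this value is $Nf^*$ for every data set that has a unique optimal support and a solution of norm at most $R$.

**Theorem 9.** Let $J^*$ be the least $J$ for which an exact map exists. If $k=1$, then $J^*=2p-1$. If $2\le k<p$, then

$$\frac{p(p+3)}2-2\le J^*\le\frac{p(p+3)}2-1.$$

*Proof.* For the upper bounds, let the coordinates of $\Psi$ span the linear forms and the quadratic forms of trace zero. Put $\tau_i=\operatorname{tr}A_i/\operatorname{tr}A>0$. The functions $\tau_if-f_i$ sum to zero and lie in this span up to constants. Using them as multipliers makes $\hat w$ a minimizer for every agent, so $\Psi$ is exact. The span has dimension $p(p+3)/2-1$. For $k=1$ the cross terms vanish on $\mathcal D$, which leaves $2p-1$.

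We turn to the lower bounds. Any $N$ strictly convex quadratics arise from data, up to additive constants and a common positive factor. Indeed, after scaling we have $A_i\succ\mu_0I$, and we take $X^i=(A_i-\mu_0I)^{1/2}$ and $Y^i=(X^i)^{-1}b_i$. We may therefore also rescale $u$ and assume $R>2\sqrt k$.

Let $\Psi$ be exact, and let $\mathcal H$ be the space of functions on $\mathcal D$ spanned by $1$ and the coordinates of $\Psi$. For $0\le\eta<1$, put

$$F_\eta(u)=\|u-\mathbf 1_{[p]}-\eta\mathbf 1_{[k]}\|^2-(p-k).$$

For $\eta>0$, its unique optimal support is $[k]$, with value $0$. For $\eta=0$, we have $F_0(u)=\|u-\mathbf 1_S\|^2$ at every $(S,u)\in\mathcal D$.

Let $\mathcal Q$ be the space of polynomials of degree at most two. Take $q\in\mathcal Q$ small enough that $F_\eta\pm q$ are strictly convex. Consider the instance

$$f_1=F_\eta+q,\qquad f_2=F_\eta-q,\qquad f_i=F_\eta\quad(i>2).$$

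For $\eta>0$, exactness gives multipliers with dual value at least $-\eta$. Put

$$g_\eta=\langle y_1,\Psi\rangle-\inf_{\mathcal D}\big(f_1+\langle y_1,\Psi\rangle\big)\in\mathcal H.$$

Then $f_1+g_\eta\ge0$ and $\sum_{i\ge2}f_i-g_\eta\ge-\eta$ on $\mathcal D$. Equivalently,

$$-F_\eta\le q+g_\eta\le(N-1)F_\eta+\eta.$$

The functions $g_\eta$ are pointwise bounded and lie in a finite-dimensional space. Hence they converge along some sequence $\eta\to0$. The limit $g\in\mathcal H$ satisfies $|q+g|\le(N-1)F_0$.

Let $\mathcal N$ be the linear space of functions on $\mathcal D$ whose absolute value is bounded by a multiple of $F_0$. We have shown that every small $q$, and hence every $q\in\mathcal Q$, restricts to an element of $\mathcal H+\mathcal N$. Let $\mathcal Q_0$ consist of the polynomials in $\mathcal Q$ whose restrictions lie in $\mathcal N$. Passing to the quotient by $\mathcal N$ gives

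$$J+1\ge\dim\mathcal H\ge\dim\mathcal Q-\dim\mathcal Q_0. \tag{10}$$

Every $q\in\mathcal Q_0$ satisfies

$$q(\mathbf 1_S)=0,\qquad\partial_jq(\mathbf 1_S)=0\qquad\text{for all supports }S\text{ and all }j\in S.$$

For $k=1$, these are $2p$ independent conditions, so $J\ge2p-1$.

For $2\le k<p$, write $q(u)=q_0+x^Tu+\frac12u^T\Gamma u$ with $\Gamma$ symmetric. The derivative conditions read

$$x_j+\sum_{l\in S}\Gamma_{jl}=0\qquad(j\in S).$$

Given distinct $j,l,l'$, choose $S$ containing $j$ and $l$ but not $l'$. Replacing $l$ by $l'$ shows that $\Gamma_{jl}=\Gamma_{jl'}$. By symmetry, all off-diagonal entries of $\Gamma$ are equal.

The derivative conditions also reduce the value conditions to $q_0+\frac12\sum_{j\in S}x_j=0$, so all $x_j$ are equal. The two numbers $\Gamma_{12}$ and $x_1$ now determine $q_0$ and the diagonal of $\Gamma$. Thus $\dim\mathcal Q_0\le2$. Since $\dim\mathcal Q=p(p+3)/2+1$, inequality (10) completes the proof. ∎

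In all cases $J^*>p$. Linear multipliers therefore leave a duality gap on some instance for every $N\ge2$ and every $k<p$.

We next consider arbitrary protocols. Let $\mathcal C(H)$ be the class of two-agent instances with

$$A_1=A_2=I,\qquad\|b_i\|_\infty\le2/\sqrt k,\qquad\|b_1-b_2\|\le H.$$

These instances arise from $\gamma=2$, $X^i=I/\sqrt2$ and $Y^i=\sqrt2\,b_i$. We may take $R=2$. The flow in Lemma 2 then has norm $\|b_1-b_2\|/\sqrt2$, so $H$ is admissible.

**Theorem 10.**

**(a)** Let $0<\epsilon\le1/12$, $r=\lfloor(H/(24\epsilon))^2\rfloor\ge8$ and $p-k\ge(rk)^2$. Consider a deterministic protocol after which, on every instance in $\mathcal C(H)$, agent 1 holds a $k$-sparse $w$ with $f(w)\le f^*+\epsilon$. On some instance it exchanges at least $\frac{rk}4\log_2(p-k)$ bits.

**(b)** Let $k=1$, $0<\theta\le1/4$ and $1\le r=\lfloor(H/(4\theta))^2\rfloor<p$. Consider a randomized protocol that finds the optimal support, with probability at least $2/3$, on every instance in $\mathcal C(H)$ with a unique optimal support and $\Delta\ge\theta$. It exchanges $\Omega(r)$ bits in the worst case.

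*Proof.* With $\bar b=(b_1+b_2)/2$, we have $c(S)=f(0)-\frac12\sum_{j\in S}\bar b_j^2$.

(a) We use a fooling set. Put $p'=p-k$ and $\theta=3\epsilon$. Greedily choose a family $\mathcal U$ of $rk$-element subsets of $[p]\setminus[k]$ such that $|U\setminus U'|\ge k$ for distinct members. Each choice excludes at most $(p')^{2k}$ sets. Since $\binom{p'}{rk}\ge(p')^{rk/2}$ and $r\ge8$, we obtain $|\mathcal U|\ge(p')^{rk/4}$.

For $U,U'\in\mathcal U$, define

$$\sqrt k\,b_1=\mathbf 1_{[p]}+\theta\mathbf 1_{[k]}+4\theta\mathbf 1_U,\qquad\sqrt k\,b_2=\mathbf 1_{[p]}+\theta\mathbf 1_{[k]}-4\theta\mathbf 1_{U'}.$$

This instance lies in $\mathcal C(H)$, because $4\theta\le1$ and $\|b_1-b_2\|\le8\theta\sqrt r\le H$.

Let a support $S$ have $\rho k$ elements in $[k]$. If $U=U'$, then

$$c(S)-f^*=\tfrac{1-\rho}2\big((1+\theta)^2-1\big)\ge(1-\rho)\theta.$$

If $U\ne U'$, at least $k$ entries of $\sqrt k\,\bar b$ equal $1+2\theta$, so

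$$c(S)-f^*\ge\tfrac\rho2\big((1+2\theta)^2-(1+\theta)^2\big)\ge\rho\theta.$$

Since $\theta/2>\epsilon$, no output is correct in both cases.

Suppose that two distinct inputs $(U,U)$ and $(U',U')$ produce the same transcript. Then $(U,U')$ produces it too. Agent 1 gives the same output on $(U,U)$ and $(U,U')$, a contradiction. There are therefore at least $|\mathcal U|$ transcripts.

(b) Deciding whether $U,U'\subseteq[r]$ intersect, given that $|U\cap U'|\le1$, requires $\Omega(r)$ bits of bounded-error randomized communication [19]. On the coordinates in $[r]$, set

$$b_1=(1-2\theta)\mathbf 1_{[r]}+4\theta\mathbf 1_U,\qquad b_2=(1-2\theta)\mathbf 1_{[r]}+4\theta\mathbf 1_{U'}.$$

Set coordinate $p$ of both vectors to $1+\theta$, and all remaining coordinates to zero. Then $\|b_1-b_2\|\le4\theta\sqrt r\le H$.

The entries of $\bar b$ on $[r]$ equal $1+2\theta$ on $U\cap U'$ and lie in $[0,1]$ elsewhere. So the optimal support is unique, $\Delta\ge\theta$, and the optimal support is $\{p\}$ exactly when the sets are disjoint. ∎

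Algorithm 1 matches part (a) up to a constant when also $p\ge\max\{H,1/\epsilon\}$. Run only the probes, with $a=H$ and $\delta_t\equiv0$, for $T=O(H^2/\epsilon^2)$ rounds. The Cauchy–Schwarz inequality gives $\|\Lambda^t_{12}\|\le a\sqrt t$. Rounding each probe coefficient toward zero to $O(\log p)$ bits therefore keeps the probe feasible and changes the local objective by at most $\epsilon/32$.

By Theorem 6(b) and Proposition 7, some probe of agent 1 is then $\epsilon/2$-optimal. Agent 2 returns a rounded value of $b_2^Tu_1^t$ in each round, which lets agent 1 select an $\epsilon$-optimal probe. The total is $O(kH^2\epsilon^{-2}\log p)$ bits.

Part (b) shows that the factor $H^2/\Delta^2$ in the identification time is necessary, up to the number of bits in a message.

## V. Conclusion and Future Research

Dual ascent with linear multipliers does not solve (1) in general. Quadratic multipliers close the gap, and almost all of them are needed, yet they can be maintained by exchanging sparse regressors alone. The resulting method converges linearly to a common global minimizer on every instance and tolerates inexact local solves.

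Our communication lower bounds concern two agents, and we do not claim that the dependence of $T_0$ on the graph is optimal. The analysis also requires a fixed undirected graph, so the directed and time-varying cases raised in [1] are not covered. Finally, Theorem 9 leaves two possible values of $J^*$ when $k\ge2$.
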